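\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\def\E{\mathbb E}
\def\Av{\mathsf E}
\def\F{\mathcal F}
\def\K{\mathcal K}
\def\Wt{\mathcal W}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}
\def\Ent{\operatorname{Ent}}
\def\diag{\operatorname{diag}}

\begin{document}

\title{Locating the Small Cluster Barrier of Convex Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, which lists of cluster sizes can be recovered exactly by semidefinite relaxation in the planted partition model. Let $p>q$ be the edge probabilities and $\tau=q/(p-q)^2$. We give a single program that recovers every cluster as soon as, for each $a$, the $a$-th smallest cluster has size at least $Ca\tau$ and is large enough to be statistically identifiable. When $p\le\min\{2q,1/2\}$ and $\tau$ is at least polylogarithmic, we prove that order $a\tau$ is also necessary for {\em every} semidefinite relaxation of size up to $\exp(\tau^{\Omega(1)})$, whatever its regularizer.

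Our program does not relax maximum likelihood: it weights each cluster by the square of its size. Some such change is unavoidable. For clusters of size at least $n^{7/8}$ we also locate the barrier for likelihood relaxations, and it can be higher by a power of $n$. Ailon, Chen and Xu proposed that a sequence of relaxations can succeed where one must fail. For likelihood relaxations we prove this unconditionally: for each $t$ there are instances that take $t$ rounds of their peeling method, and that no $t-1$ rounds can solve even with programs of size $\exp(n^{\Omega(1)})$.
\end{abstract}

\section{Introduction}

In the planted partition model, $n$ nodes are divided into clusters. Two nodes are joined with probability $p$ if they share a cluster and with probability $q<p$ otherwise. A standard way to find the clusters is to relax maximum likelihood to a convex program and to prove that the true partition is its optimum. Write $\tau=q/(p-q)^2$. For $p$ comparable to $q$, the classical results of this kind need every cluster to have size at least about $\sqrt{\tau n}$.

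\citet{ACX} showed that this {\bf small cluster barrier} can be passed. Their program finds the large clusters and ignores the small ones. Deleting the large clusters lowers $n$, and with it the barrier, so the step can be repeated. They presented this ``peeling'' as a case where one convex relaxation must fail although a sequence of them succeeds. They did not prove a lower bound.

Two questions remain. Given a list of cluster sizes, where is the real barrier for convex methods? And is it true that one program cannot do the work of several? Both are questions about all programs, including those with a regularizer tailored to the sizes and those high in the sum-of-squares hierarchy. We answer them for semidefinite programs, as follows.

{\bf (1)} We give one polynomial-size program that recovers the whole partition whenever the sizes $n_1\le\dots\le n_k$ satisfy $n_a\ge C(qa+p\log n)/(p-q)^2$ for all $a$. It needs no peeling and no knowledge of the sizes. For fixed $p,q$ it recovers $\Theta(\sqrt n)$ clusters whose sizes range from $\Theta(\log n)$ to $\Theta(\sqrt n)$. With a cutoff, it also tolerates clusters that are too small to be recovered.

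{\bf (2)} We prove a converse for every list of sizes. If $n_a\le ca\tau$ for some $a$, then all relaxations of size $\exp(\tau^{1/33})$ fail. This holds for identifiable clusters when $p\le\min\{2q,1/2\}$ and $\tau\ge\log^{33}n$, which covers sparse graphs as well as dense graphs with a weak signal.

{\bf (3)} We locate a second barrier, for relaxations that give all clusters the same weight, as maximum likelihood does. Here a small cluster pays for the clusters {\em larger} than itself too. For clusters of size at least $n^{7/8}$, the familiar program with triangle inequalities is optimal up to constants among all such relaxations of size $\exp(n^{1/300})$, apart from the treatment of the single smallest cluster.

{\bf (4)} We show that each additional round of peeling makes likelihood relaxations strictly stronger. Thus the thesis of \citet{ACX} is true for the class that contains their program, while by (1) a single program suffices once clusters may be reweighted.

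The lower bounds use no complexity assumption.

\subsection{Previous work}

{\bf Planted partition model:} For a bounded number of clusters of linear size, specific semidefinite programs reach the statistical limit \citep{HWX,PW}. For many equal clusters, \citet{CX} found the statistical limit up to constants, and gave necessary and sufficient conditions for one particular program.

{\bf Small clusters:} The method of \citet{ACX} needs a gap in the list of sizes at every round. \citet{MPZ} removed this need with a spectral algorithm, and \citet{ZC} removed it for a trace-penalized program. The latter recovers the clusters of size at least $C\sqrt{pn\log n}/(p-q)$ and is then applied recursively. Theorem~\ref{thm:upper} dispenses with the recursion and with the factor $\sqrt{\log n}$, and has $q$ in place of $p$. Unlike their result, it needs one gap, of ratio $2$, if some clusters are to be left unrecovered.

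{\bf Correlation clustering:} Semidefinite programs with triangle inequalities, such as our (CP2), are standard there. \citet{MS} used one to reconstruct large clusters from noisy input. Only our analysis of (CP2) is new.

{\bf Lower bounds for general programs:} \citet{LRS} proved the first superpolynomial bounds for general semidefinite relaxations of explicit problems. They used quantum entropy and random restrictions to replace a positive semidefinite factorization by a low-degree one. Exponential bounds have recently been obtained for perfect matching \citep{OAI} and for constraint satisfaction \citep{KL}. Truncating a planted distribution to low degree is the pseudo-calibration method of \citet{BHKKMP}; see also \citet{HKPRSS}. \citet{BR} used it against all linear programs on random instances. Our Lemmas~\ref{lem:transfer}--\ref{lem:product} belong to this circle of ideas. We prove them in the form we need and claim no priority for them. We know of no earlier bound for general relaxations that depends on the list of cluster sizes.

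{\bf Quiet planting:} Hiding a solution in order to obstruct certification is the method of \citet{BBKMW}, among others. We hide ours by matching two moments, as is done for planted constraint satisfaction \citep{FPV} and for Gaussian mixtures \citep{DKS}. We measure degree by the number of samples involved, as in \citet{BBHLS}.

\section{Notation and Setup}

The node set $V=[n]$ is partitioned into clusters $V_1,\dots,V_k$ of sizes $n_1\le\dots\le n_k$. Node $i$ lies in $V_{\langle i\rangle}$, and $i\sim j$ means $\langle i\rangle=\langle j\rangle$. The symmetric matrix $A$ has independent Bernoulli entries above the diagonal, with mean $p$ if $i\sim j$ and mean $q$ otherwise, where $0<q<p$. By convention $A_{ii}=p$. We put
\[
\delta=p-q,\qquad \tau=q/\delta^2 .
\]
Let $k(s)$ be the number of clusters of size at most $s$, and let $m(s)$ be the number of nodes in them.

A {\em weight function} is a map $\gamma:\mathbb N\to(0,\infty)$. It encodes a family $\F$ of disjoint sets of nodes by the matrix
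$K_\F=\sum_{U\in\F}\gamma(|U|)\one_U\one_U^\top$.

\begin{defn}
A {\em relaxation of size $r$} consists of a weight function and a program
\[
\max\Big\{\sum_{i<j}A_{ij}K_{ij}-\zeta\ :\ (K,\zeta)\in\K\Big\}.
\]
Here $\K$ is an affine image of the intersection of the $r\times r$ positive semidefinite cone with an affine subspace. It may depend on $p,q$ and the cluster sizes, but not on the graph. We require that if $(K_\F,\zeta)\in\K$ and $\F'$ is obtained from $\F$ by permuting the nodes, then $(K_{\F'},\zeta)\in\K$.

The relaxation {\em accepts} $\F$ if some optimal solution has $K=K_\F$. It {\em recovers} $\F$ if, in addition, all optimal solutions do. It is a {\em likelihood relaxation} if $\gamma\equiv1$.
\end{defn}

The variable $\zeta$ represents an arbitrary semidefinite regularizer. The condition on permutations prevents the answer from being built into $\K$; no other symmetry is assumed. The trace norm program of \citet{ACX} is a likelihood relaxation, because on the box $0\le K_{ij}\le1$ its $\ell_1$ terms are linear in $K$. So are the program of \citet{ZC} and the sum-of-squares relaxations of maximum likelihood. Relaxations of $k$-means type have $\gamma(s)=1/s$.

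In each theorem, $C$ is a sufficiently large and $c>0$ a sufficiently small absolute constant.

\section{Results}

Fix an integer cutoff $s_0\ge1$. Our first program has a matrix variable $K^s$ for each size $s\in\{s_0,\dots,n\}$, meant to hold the clusters of that size:
\begin{eqnarray*}
\mbox{(CP1) }\max & & \sum_s s^2\sum_{i,j}\big(A_{ij}-p+\tfrac\delta4\big)K^s_{ij}\\
\mbox{s.t.} & & K^s\succeq0,\quad 0\le K^s_{ij}\le K^s_{ii},\quad \sum_jK^s_{ij}=sK^s_{ii},\quad \sum_sK^s_{ii}\le1 .
\end{eqnarray*}
With $K=\sum_ss^2K^s$, this is a relaxation of size $O(n^3)$ with weight function $\gamma(s)=s^2$.

\begin{thm}\label{thm:upper}
Suppose that no cluster size lies in $(s_0/2,s_0)$, and that
\begin{equation}\label{eq:cond}
\delta^2s^2\ge C\big(q\,m(s)+ps\log n\big)\qquad\mbox{for all real }s\ge\max\{s_0,n_1\}.
\end{equation}
Then with probability at least $1-n^{-3}$, (CP1) recovers the family of clusters of size at least $s_0$. In particular, with $s_0=1$ it recovers the whole partition if
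\[
n_a\ge C\,\frac{qa+p\log n}{\delta^2}\qquad\mbox{for all }a .
\]
\end{thm}

The last sentence follows from $m(s)\le s\,k(s)$. The term $p\log n/\delta^2$ is the familiar statistical requirement \citep{CX}. The other term of (\ref{eq:cond}) asks for $s^2\ge C\tau m(s)$, and the next theorem shows that no small relaxation can ask for less. Our lower bounds assume
\begin{equation}\label{eq:pq}
p\le\min\{2q,1/2\}.
\end{equation}

\begin{thm}\label{thm:lower}
Assume (\ref{eq:pq}) and $\tau\ge\log^{33}n$. Let $s_0\ge C\tau$, and let $\F$ be the family of clusters of size at least $s_0$. Suppose that some cluster size $s\ge s_0$ satisfies $s^2\le c\,\tau\,m(s)$. Then every relaxation of size at most $\exp(\tau^{1/33})$, with any weight function, accepts $\F$ with probability at most $\exp(-c\sqrt\tau)$.
\end{thm}

For recovery of the whole partition, the condition can be read off the ranks of the clusters. Let $\mathcal M=\max_sm(s)/s^2$, which is attained at a cluster size. At most $2^{1-l}\mathcal Ms$ clusters have size in $(2^{-l-1}s,2^{-l}s]$, so
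\begin{equation}\label{eq:dyadic}
k(s)\le4\mathcal Ms .
\end{equation}
Hence, if $n_1\ge C\tau$ and $n_a\le ca\tau/4$ for some $a$, Theorem~\ref{thm:lower} applies with $s_0=n_1$. {\em The barrier for the $a$-th smallest cluster is of order $a\tau$.}

We turn to likelihood relaxations, starting with the standard one:
\begin{eqnarray*}
\mbox{(CP2) }\max & & \sum_{i,j}\big(A_{ij}-p+\tfrac\delta2\big)K_{ij}\\
\mbox{s.t.} & & K\succeq0,\quad K_{ii}=1,\quad K_{ij}\ge0,\quad K_{ij}+K_{jl}-K_{il}\le1 .
\end{eqnarray*}

\begin{thm}\label{thm:mlupper}
Suppose that $\delta^2n_1\ge Cp\log n$, and that all cluster sizes $s\le s'$ satisfy
\[
s\ge C\tau\,k(s')\qquad\mbox{or}\qquad \delta s'\ge Cq\,m(s).
\]
Then (CP2) recovers the whole partition with probability at least $1-n^{-3}$.
\end{thm}

\begin{thm}\label{thm:mllower}
Assume (\ref{eq:pq}) and $n_1\ge\max\{n^{7/8},C\tau\}$. Suppose that some cluster sizes $s,s'$ with $n_2\le s\le s'$ satisfy
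\[
s\le c\,\tau\,k(s')\qquad\mbox{and}\qquad \delta s'\le c\,q\,m(s).
\]
Then every likelihood relaxation of size at most $\exp(n^{1/300})$ accepts the whole partition with probability at most $\exp(-cn^{1/16})$. The same holds for every nonincreasing weight function.
\end{thm}

The two conditions are complementary up to constants, except that Theorem~\ref{thm:mllower} asks for $s\ge n_2$. This exception is immaterial when $n_2=O(n_1)$. The hypothesis $n_1\ge n^{7/8}$ follows from $n_1\ge\tau$ whenever $qn\le n^{1/8}$, since (\ref{eq:pq}) gives $\tau\ge1/q$.

Thus a likelihood relaxation charges a cluster of size $s$ an amount $\tau$ for every cluster of size up to about $q\,m(s)/\delta$. For example, take $q=1/4$, two small clusters of equal size, and $k-2\approx n^{1/20}$ clusters of size $k\tau\log n$. For (CP1) it is enough that the small clusters have size $C\tau\log n$. Likelihood relaxations need size of order $k\tau$.

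Next we count rounds. In each round, a {\em peeling procedure} chooses a relaxation on the remaining nodes, which may depend on the outputs of all earlier rounds, and solves it on the induced subgraph. If the solution encodes a nonempty family of true clusters, these are output and deleted. Otherwise the procedure has failed.

\begin{thm}\label{thm:rounds}
Fix $t\ge2$ and let $g$ be an integer. Let $p,q$ satisfy (\ref{eq:pq}) and $\tau=g^{100t}$. For $l=1,\dots,t$, take $g^{2l+1}$ clusters of size $g^{2l+2}\tau$. Each of the following holds with probability tending to $1$ as $g\to\infty$.
\begin{enumerate}
\item[(a)] Peeling with the program of \citet{ACX} recovers all clusters in $t$ rounds.
\item[(b)] Any given peeling procedure that uses likelihood relaxations of size at most $\exp(n^{1/70})$ does not recover all clusters in fewer than $t$ rounds.
\item[(c)] (CP1) recovers all clusters at once.
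\end{enumerate}
\end{thm}

The proofs are in the appendix. All three lower bounds come from one construction, which we describe informally. Choose a random set $X$ of $u$ nodes from clusters of size $s$. Gathering them into one cluster loses about $\delta su$ edges. Now alter the graph so that, in each cluster of size $s'$, a fraction $\lambda^{-2}$ of the nodes get $\lambda$ standard deviations of extra edges into $X$. With $\lambda\sqrt{qu}$ a large multiple of $\delta s'$, these nodes gain by leaving their cluster to join $X$. The gain is about $qu/\delta$ {\em per cluster}, whatever $s'$ is. So about $s/\tau$ clusters suffice to beat the true partition. The alteration can be arranged to leave first and second moments unchanged, and we show that a small relaxation must then reach a comparable gain on the unaltered graph. The weights in (CP1) defeat this construction by making nodes of larger clusters more expensive to move.

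\subsection{Partial Observations}

Fix edge probabilities $q'<p'\le2q'$. Observe each pair independently with probability $\rho\le1/2$ and record unobserved pairs as non-edges, as in \citet{ACX}. Then $p=\rho p'$, $q=\rho q'$ and $\tau=\Theta(1/\rho)$. Theorems~\ref{thm:upper} and~\ref{thm:lower}, with (\ref{eq:dyadic}), give the sampling rate that a list of sizes requires.

\begin{cor}
With constants depending only on $p',q'$, (CP1) recovers the whole partition with high probability if $\rho\ge C\max_a(a+\log n)/n_a$. If instead
\[
C/n_1\le\rho\le c\min\Big\{\max_a\,a/n_a,\ \log^{-33}n\Big\},
\]
then every relaxation of size at most $\exp(c\rho^{-1/33})$ fails with high probability.
\end{cor}

Theorem~\ref{thm:rounds} allows any fixed ratio $p/q\in(1,2]$, so the hierarchy of rounds also occurs in this setting.

\section{Discussion}

Our lower bounds concern the usual notion of exact recovery, in which the optimum is itself the clustering. They do not cover the rounding of a fractional optimum, or constraints that depend on the graph. They also say nothing for fixed $p$ and $q$, where $\tau$ is bounded.

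We have not optimized the exponents. It would be interesting to find the barrier for likelihood relaxations when the clusters are much smaller than $n^{7/8}$; we do not claim that (CP2) remains optimal there.

On the algorithmic side, (CP1) needs a gap at its cutoff if some clusters are left over. It may be that with $s_0=1$ the rows of the recoverable clusters are exact regardless of the others. Our proof does not show this.

\appendix

\section{Notation and Conventions}

We write $\|\cdot\|$ for the spectral norm of a matrix and $\|\cdot\|_1$ for the sum of the absolute values of its entries. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Let $W=A-\E A$ and $\eps=1/200$. If $\delta^2n_b\ge Cp\log n$, Bernstein's inequality gives, with probability at least $1-n^{-9}$,
\begin{equation}\label{eq:rows}
\Big|\sum_{j\in V_b}W_{ij}\Big|\le\eps\delta n_b\qquad\mbox{for all }i .
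\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the indicators of some clusters satisfying (\ref{eq:rows}), and let $\Pi^\perp=I-\Pi$. Each entry of $W-\Pi^\perp W\Pi^\perp=\Pi W+W\Pi-\Pi W\Pi$ is at most $3\eps\delta$ in absolute value. So for every matrix $\Delta$,
\begin{equation}\label{eq:proj}
\langle W,\Delta\rangle\le3\eps\delta\|\Delta\|_1+\langle W,\Pi^\perp\Delta\Pi^\perp\rangle .
\end{equation}
This remains true if some blocks $V_a\times V_b$ of $W$ are symmetrically replaced by zero.

The lower bounds use a finite product space $\mathcal X=\prod_{j\in J}\mathcal X_j$ with the uniform measure $\mu$. Functions on $\mathcal X$ may take values in a Euclidean space with norm $|\cdot|$, which for matrices is the Frobenius norm. We write $\nu f$ for the mean of $f$ under a measure $\nu$, and $\|f\|_2^2=\mu|f|^2$. For $\alpha\subseteq J$, let $\Av_\alpha$ average over the coordinates in $\alpha$, and let $\partial_\alpha=\prod_{j\in\alpha}(1-\Av_j)$. The components $f_\alpha=\partial_\alpha\Av_{J\setminus\alpha}f$ are orthogonal and sum to $f$, and $\partial_\beta f=\sum_{\alpha\supseteq\beta}f_\alpha$. We put $f^{=d}=\sum_{|\alpha|=d}f_\alpha$, and define $f^{\le d}$ and the {\em degree} accordingly.

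The noise operator is $T_\rho f=\sum_d\rho^df^{=d}$. It equals the average of $\Av_{J\setminus H}f$ over a random set $H$ of {\em rate} $\rho$, meaning that $H$ contains each coordinate independently with probability $\rho$. Thus $T_\rho$ preserves pointwise positive semidefiniteness.

\section{Proof of Theorem~\ref{thm:upper}}

Call a cluster, and its nodes, {\em large} if its size is at least $s_0$, and {\em small} otherwise. Let $v_i=n_{\langle i\rangle}$ for large $i$ and $v_i=0$ for small $i$. Let $K^\sharp$ be the $0/1$ matrix of the large clusters, and let $\Pi$ project onto their indicators. For a size $s\ge s_0$, put $M_i=\max\{s,n_{\langle i\rangle}\}$ and $M=\diag(M_i)$.

\subsection{The random event}

We claim that with probability at least $1-n^{-3}$, (\ref{eq:rows}) holds for all large clusters and
\begin{equation}\label{eq:spec}
\|s^2M^{-3/2}WM^{-3/2}\|\le\eps\delta\qquad\mbox{for all }s\in\{s_0,\dots,n\}.
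\end{equation}
The first part follows from (\ref{eq:cond}). For the second, $M$ is the same for all $s\le n_1$, so we may assume $s\ge\max\{s_0,n_1\}$. The entries of the matrix in (\ref{eq:spec}) are bounded by $1/s\le\delta/(C\log n)$. By (\ref{eq:cond}), the variances in a row sum to at most
\[
\frac ps+sq\sum_jM_j^{-3}\le\frac ps+\frac{q\,m(s)}{s^2}+sq\sum_{l\ge0}\frac{m(2^{l+1}s)}{(2^ls)^3}\le\frac{10\delta^2}{C}.
\]
Lemma~\ref{lem:bvh} and a union bound give the claim. The rest of the proof is deterministic.

\subsection{Comparison with a feasible point}

Take a feasible point and put $x_i^s=K^s_{ii}$ and $x_i^0=1-\sum_sx_i^s\ge0$. Let $B_{ij}=A_{ij}-p+\delta/4$ and $b_i=v_i^2\sum_{j\sim i}B_{ij}$. The intended solution is feasible and has value $\sum_ib_i$. Its advantage over our point is
\begin{equation}\label{eq:adv}
\sum_ix_i^0b_i+\sum_sD_s,\qquad\mbox{where } D_s=\sum_ix_i^sb_i-s^2\langle B,K^s\rangle .
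\end{equation}
By (\ref{eq:rows}), $b_i>0$ for large $i$.

Fix $s$ and write $x_i=x_i^s$. Put $\Delta_{ij}=K^s_{ij}-x_iK^\sharp_{ij}$ and $\ell_i=\sum_j|\Delta_{ij}|$. For large $i$, split $\ell_i=\ell_i^-+\ell_i^+$, where $\ell_i^-=\sum_{j\sim i}(x_i-K^s_{ij})$ and $\ell_i^+=\sum_{j\not\sim i}K^s_{ij}$. The row sum constraint gives
\begin{equation}\label{eq:rowsum}
\ell_i^+-\ell_i^-=(s-v_i)x_i,\qquad |s-v_i|\,x_i\le\ell_i\le(s+v_i)x_i .
\end{equation}
For small $i$ we have $\ell_i=sx_i$. Since $D_s$ is linear in $B=\E B+W$, we treat the two parts separately.

{\bf The mean.} The entries of $\E B$ are $\delta/4$ within clusters and $-3\delta/4$ across. A small node $i$ has $\sum_{j\sim i}K^s_{ij}\le sx_i/2$, so its row contributes at least $\frac\delta4s^2\ell_i$. The row of a large node contributes $\delta/4$ times
\[
v_i(v_i^2-s^2)x_i+s^2(\ell_i^-+3\ell_i^+).
\]
We bound this using (\ref{eq:rowsum}).
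\begin{itemize}
\item If $s\ge v_i$, the first term is at least $-2s^2\ell_i^+$, so the total is at least $s^2\ell_i$.
\item If $v_i/2\le s<v_i$, the first term is nonnegative and the second is at least $v_i^2\ell_i/4$.
\item If $s<v_i/2$, the first term is at least $\frac34v_i^3x_i\ge v_i^2\ell_i/2$.
\end{itemize}
Hence the mean contributes at least $\frac\delta{16}\sum_iM_i^2\ell_i$ to $D_s$.

{\bf The noise.} The contribution of $W$ to $-D_s$ is
\[
s^2\langle W,\Delta\rangle+\sum_{i\ \mathrm{large}}x_i(s^2-v_i^2)\sum_{j\sim i}W_{ij}.
\]
By (\ref{eq:rows}) and (\ref{eq:rowsum}), the last sum is at most $2\eps\delta\sum_iM_i^2\ell_i$. Since $K^\sharp\Pi^\perp=0$, the matrix $Y=\Pi^\perp\Delta\Pi^\perp$ equals $\Pi^\perp K^s\Pi^\perp\succeq0$. As $M$ commutes with $\Pi$, (\ref{eq:spec}) gives
\[
s^2\langle W,Y\rangle\le\eps\delta\tr(M^3Y)=\eps\delta\sum_iM_i^3d_i ,
\]
where $d_i=\ell_i^-/v_i$ for large $i$ and $d_i=x_i$ for small $i$. We have $M_id_i\le2\ell_i$. This is clear when $v_i\ge s/2$. Otherwise $M_i=s$, $d_i\le x_i$ and $\ell_i\ge sx_i/2$. With (\ref{eq:proj}), the noise contributes at most $7\eps\delta\sum_iM_i^2\ell_i$ to $-D_s$.

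Since $7\eps<1/16$, the advantage (\ref{eq:adv}) is nonnegative. If it is zero, then $x_i^0=0$ for all large $i$, and $\Delta=0$ for every $s$. Then $x_i^s=0$ unless $s=v_i$, so our point is the intended solution. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{A general obstruction}

Fix a relaxation and a family $\F$ of true clusters. The {\em weight} of $V_a$ is $\gamma(n_a)$ if $V_a\in\F$, and $0$ otherwise. Put $c_1=10^{-6}$.

\begin{prop}\label{prop:obs}
There are absolute constants $C_1,c_2>0$ for which the following holds under (\ref{eq:pq}). Let $V_h\in\F$. Let $R$ and $J$ be unions of clusters whose weights are at most that of $V_h$, with $V_h,R,J$ pairwise disjoint. Let $w$ be an upper bound on $n_h$ and on the sizes of the clusters in $R$. Put
\[
w_j=\max\{w,n_{\langle j\rangle}\}\ \ (j\in J),\qquad \bar w=\max_jw_j,\qquad n'=n_h+|R|+|J| .
\]
Suppose that $C_1\tau\le n_h\le|R|$ and that, for some $G\ge C_1\log^{16}n'$,
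\begin{enumerate}
\item[(i)] $\delta\bar w\le c_1q|R|$;
\item[(ii)] $\tau\sum_{j\in J}1/w_j\ge w/c_1$;
\item[(iii)] $\tau n_h|R|^{3/2}\ge Gn'\bar w^2$ and $n_hw\ge Gn'\sqrt\tau$.
\end{enumerate}
If the relaxation has size at most $\exp(G^{1/16})$, it accepts $\F$ with probability at most $e^{-c_2G}$.
\end{prop}

We prove this in the next four subsections. The nodes of $R$ are called {\em rows} and those of $J$ {\em columns}. By taking $C_1$ large we may assume that $G$ exceeds any given absolute constant. The same holds for $qn_h$, because $\delta\le q$ gives $q\tau\ge1$. We scale $(K,\zeta)$ so that $V_h$ has weight $1$.

\subsection{Constructing the planted distribution}

Put
\[
u=\lfloor n_h/20\rfloor,\qquad b=\lfloor|R|/u\rfloor,\qquad M=ub,\qquad N=b\lfloor qu/2\rfloor .
\]
Then $20\le b\le N$, $M\ge|R|/2$ and $qM/4\le N\le qM/2$. Keep a set $R'$ of $M$ rows, divided into $u$ blocks of size $b$. For each column put
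\[
\lambda_j=\frac{200\,w_j}{\sqrt{\tau u}}\ge1,\qquad \pi_j=\frac1{2(1+\lambda_j^2)},\qquad\mbox{and let } z=2\max_j\lambda_j^2 .
\]
By (ii), $w^2\le\tau n'$, so the second part of (iii) gives $n_h\ge G\sqrt{n'}$. Together with the first part of (iii), this yields
\begin{equation}\label{eq:par}
u\ge\sqrt{n'}\ge\sqrt M,\qquad z/\sqrt M\le n'z/M^{3/2}=O(1/G).
\end{equation}
We have $\tau u/(160000\,w_j)\le\pi_jw_j\le u$. By (ii) we can therefore discard columns until
\begin{equation}\label{eq:mass}
2uw\le\sum_{j}\pi_jw_j\le3uw .
\end{equation}
From now on $J$ denotes the columns that remain, and $U$ denotes the original set $V_h\cup R\cup J$.

We generate the edges between a column $j$ and $R'$ as follows. Draw an infinite sequence of independent uniform elements of $R'$, and join $j$ to the first $Z_j$ of them, where $Z_j$ is an independent Poisson variable with mean $-M\log(1-q)$. This gives independent edges of probability $q$, as the model requires. Let $\omega_j\in\mathcal X_j=(R')^N$ consist of the first $N$ draws, and let $\mathcal X=\prod_{j\in J}\mathcal X_j$. We will alter the law of $\omega=(\omega_j)$ and nothing else.

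Let $X$ contain one uniformly random row from each block. Define $\phi_X(i)=\sqrt{b-1}$ for $i\in X$ and $\phi_X(i)=-1/\sqrt{b-1}$ for $i\in R'\setminus X$. On a uniform row, $\phi_X$ has mean $0$ and variance $1$. Fix a column, drop the index $j$, and let $\phi_1,\dots,\phi_N$ be the values of $\phi_X$ on its draws. Define three probability densities on $\mathcal X_j$:
\[
\Lambda^+=\prod_{l=1}^N\Big(1+\frac{\lambda\phi_l}{\sqrt{N-1}}\Big),\quad
\Lambda^-=\prod_{l=1}^N\Big(1-\frac{\phi_l}{\lambda\sqrt{N-1}}\Big),\quad
\Lambda^0=\frac{\one\{\sum_l\phi_l=0\}}{\Pr(\sum_l\phi_l=0)} .
\]
The first is nonnegative because (i) gives $\lambda^2\le qM^2/(16u)\le(b-1)(N-1)$. The second is nonnegative because $\lambda\ge1$ and $N\ge b$. The third conditions on exactly $N/b$ draws falling in $X$.

Independently of $X$ and of each other, put each column $j$ into a set $Y$ with probability $\pi_j$. Let $S=(X,Y)$. Under $\nu_S$ the columns are independent. A column in $Y$ has density $\Lambda^+$, and any other column has density
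\[
\Lambda'=\big(\pi\lambda^2\Lambda^-+\tfrac12\Lambda^0\big)/(1-\pi).
\]
This is a convex combination, since $\pi(1+\lambda^2)=1/2$.

\subsection{The planting is quiet}

Call a random measure $\nu_S$ {\em $(D,\xi)$-quiet} if
\[
\E_S(\nu_Sf)^2\le\xi^{2d}\|f\|_2^2\qquad\mbox{for all real }f=f^{=d}\mbox{ and all }0\le d\le D .
\]

\begin{lem}\label{lem:quiet}
If $D\ge1$ and $4Dz\le\sqrt M$, our measure $\nu_S$ is $(D,\xi)$-quiet with $\xi^2=O(D^4/G)$.
\end{lem}

\begin{proof}
{\bf One column.} Every function $\Lambda$ of $\phi_1,\dots,\phi_N$ is a linear combination of the orthonormal monomials $\prod_{l\in\alpha}\phi_l$. Let $\Wt_d(\Lambda)$ be the sum of its squared coefficients with $|\alpha|=d$. For two choices $X,X'$ of the hidden set,
\begin{equation}\label{eq:kernel}
\langle\Lambda_X,\Lambda_{X'}\rangle=\sum_d\Wt_d(\Lambda)\,\theta^d,\qquad\mbox{where }\theta=\frac1M\sum_{i\in R'}\phi_X(i)\phi_{X'}(i).
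\end{equation}
Expanding the products gives $\Wt_d(\Lambda^+)\le(2\lambda^2)^d/d!$ and $\Wt_d(\Lambda^-)\le2^d/d!$.

Under $\Lambda^0$ the $\phi_l$ are exchangeable and sum to zero. Also $\phi_l^2=1+\kappa_0\phi_l$ for a number $\kappa_0$ with $\kappa_0^2\le b$. Multiply $\sum_l\phi_l=0$ by $1$, $\phi_1$ and $\phi_1\phi_2$ in turn, and take expectations. This shows that the coefficients of $\Lambda^0$ of degrees $1,2,3$ are
\[
0,\qquad-\frac1{N-1},\qquad\frac{2\kappa_0}{(N-1)(N-2)} .
\]
Hence $\Wt_d(\Lambda^0)\le1$ for $d\le3$. The integer $N/b$ is the mode of $\mathrm{Bin}(N,1/b)$, so by Chebyshev's inequality it has probability at least $1/(4\sqrt N)$. Thus $\sum_d\Wt_d(\Lambda^0)\le4\sqrt M$.

Let $\eta_j=(\one\{j\in Y\}-\pi_j)/\sqrt{\pi_j(1-\pi_j)}$. The density of a column under $\nu_S$ is $1+\psi+\eta\chi$, where
\[
\psi=\pi\Lambda^++\pi\lambda^2\Lambda^-+\tfrac12\Lambda^0-1,\qquad
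\chi=\sqrt{\pi(1-\pi)}\,(\Lambda^+-\Lambda').
\]
Both have mean zero. The coefficients of $\psi$ of degrees $1$ and $2$ also vanish, because
\[
\pi\lambda-\frac{\pi\lambda^2}{\lambda}=0,\qquad\frac{\pi\lambda^2+\pi}{N-1}-\frac1{2(N-1)}=0 .
\]
Using (\ref{eq:kernel}), $|\theta|\le1$ and $2\pi\lambda^2\le1$, we obtain
\begin{align*}
|\langle\psi_X,\psi_{X'}\rangle|&=O\big((z|\theta|^3+\sqrt M\theta^4)e^{z|\theta|}\big),\\
|\langle\chi_X,\chi_{X'}\rangle|&=O\big((|\theta|+\sqrt M\theta^4)e^{z|\theta|}\big).
\end{align*}
Let $\kappa=\kappa(X,X')$ be the larger of $\sum_j|\langle\psi_{j,X},\psi_{j,X'}\rangle|$ and $\max_j|\langle\chi_{j,X},\chi_{j,X'}\rangle|$.

{\bf The overlap.} Let $X,X'$ be independent. Then $\theta$ is an average of $u$ independent variables, one per block, equal to $1$ with probability $1/b$ and to $-1/(b-1)$ otherwise. They have mean $0$ and variance at most $2/b$. Since $\sqrt M\le u$ and $e^x\le1+x+x^2$ on $[-1,1]$, we get $\E e^{\sqrt M|\theta|}\le2e^2$. Consequently $(\E|\theta|^{16D})^{1/(16D)}=O(D/\sqrt M)$ and $\E e^{4Dz|\theta|}\le2e^2$. By Cauchy--Schwarz and (\ref{eq:par}),
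\begin{equation}\label{eq:kappa}
(\E\kappa^{2D})^{1/(2D)}=O\big(D^4n'z/M^{3/2}\big)=O(D^4/G).
\end{equation}

{\bf All columns.} Let $f=f^{=d}$ with $1\le d\le D$. Expanding the product density gives
\[
\nu_Sf=\sum_{|\beta|\le d}\Big(\prod_{j\in\beta}\eta_j\Big)\langle\partial_\beta f,\Phi_{\beta,X}\rangle,\qquad
\Phi_{\beta,X}=\sum_{\substack{\alpha\supseteq\beta\\|\alpha|=d}}\ \prod_{j\in\beta}\chi_{j,X}\prod_{j\in\alpha\setminus\beta}\psi_{j,X}.
\]
Terms with different $\alpha$ are orthogonal, so $|\langle\Phi_{\beta,X},\Phi_{\beta,X'}\rangle|\le\kappa^d$. The operator $\E_X[\Phi_{\beta,X}\otimes\Phi_{\beta,X}]$ therefore has Hilbert--Schmidt norm at most $(\E\kappa^{2d})^{1/2}$. The products of the $\eta_j$ are orthonormal, so
\[
\E_S(\nu_Sf)^2\le(\E\kappa^{2d})^{1/2}\sum_\beta\|\partial_\beta f\|_2^2=2^d(\E\kappa^{2d})^{1/2}\|f\|_2^2 .
\]
Now apply (\ref{eq:kappa}).
\end{proof}

\subsection{A competing clustering}

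We first show that a column $j\in Y$ has, in expectation, at least $8\delta w_j$ more edges to $X$ under $\nu_S$ than under $\mu$. Each of its first $N$ draws hits a given $i\in X$ with probability $1/M+y$, where $y=\lambda_j\sqrt{b-1}/(M\sqrt{N-1})$. From the definitions,
\[
\lambda_j\sqrt{qu/8}\le uNy\le\lambda_j\sqrt{qu},
\]
and so $Ny\le1$ by (\ref{eq:par}). The probability that $ij$ is not an edge is at most
\[
\E\big[(1-1/M)^{Z_j}(1-y)^{\min\{Z_j,N\}}\big]=(1-q)\,\E(1-y)^{\min\{Z',N\}},
\]
where $Z'$ is Poisson with mean $-(M-1)\log(1-q)\ge1.9N$. By Chebyshev's inequality, $\Pr(Z'\ge N)\ge1/2$. The probability of the edge therefore rises by at least $\frac14(1-e^{-Ny})\ge Ny/8$. Summing over $X$ gives at least $\lambda_j\sqrt{qu}/23\ge8\delta w_j$, as claimed.

If $|Y|\le19u$, then $|X\cup Y|\le n_h$. In that case exchange the nodes of $X\cup Y$ with equally many nodes of $V_h$, and let $K_S$ be the image of $K_\F$ under this permutation. Otherwise let $K_S=K_\F$. By (\ref{eq:mass}), $\E|Y|\le3u$, so by Chernoff's bound the second case has probability at most $2^{-19u}$. Define
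\[
\Gamma_S(A)=\sum_{i<j}A_{ij}(K_S-K_\F)_{ij},\qquad \Gamma_S(\omega)=\E[\Gamma_S(A)\mid\omega].
\]
Each edge depends on at most one $\omega_j$, so $\Gamma_S(\omega)$ has degree at most $1$.

Suppose that $|Y|\le19u$. The permutation preserves the size of each cluster, and the weights of the clusters involved lie in $[0,1]$. Moving a node $i$ out of its cluster turns at most $n_{\langle i\rangle}$ pairs of mean $p$ into pairs of mean $q$. Hence
\[
\mu\Gamma_S\ge-\delta\sum_{i\in X\cup Y}(n_{\langle i\rangle}+n_h)\ge-2\delta uw-2\delta\sum_{j\in Y}w_j .
\]
Passing from $\mu$ to $\nu_S$ affects only pairs made of a row and a column. On these pairs $K_\F$ vanishes, and $K_S$ is the indicator of $X\times Y$. So $\nu_S\Gamma_S-\mu\Gamma_S\ge8\delta\sum_{j\in Y}w_j$. Averaging over $S$ and using (\ref{eq:mass}) and (\ref{eq:par}),
\begin{equation}\label{eq:gain}
\tfrac12\,\E_S(\mu\Gamma_S+\nu_S\Gamma_S)\ge2\delta uw-2\delta(n')^22^{-19u}\ge2\delta uw-1 .
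\end{equation}

\subsection{Proof of Proposition~\ref{prop:obs}}

We may assume that $\F$ is accepted on some graph. Then $\zeta^*=\min\{\zeta:(K_\F,\zeta)\in\K\}$ exists. For $i<j$, add the constraint $0\le K_{ij}\le1$ if $i,j\in U$, and the constraint $K_{ij}=(K_\F)_{ij}$ otherwise. The new feasible set $\K'$ has size $r\le\exp(G^{1/16})+(n')^2$. It contains $(K_\F,\zeta^*)$ and every $(K_S,\zeta^*)$. Define
\[
f(A)=\sup_{(K,\zeta)\in\K'}\ \sum_{i<j}A_{ij}(K-K_\F)_{ij}-\zeta+\zeta^* .
\]
Then $f\ge0$, and $f(A)=0$ whenever $\F$ is accepted. Moreover, $f$ depends only on the pairs inside $U$, and changing one pair changes $f$ by at most $1$. In particular $0\le f(A)-\Gamma_S(A)\le(n')^2$.

We factor this difference in the standard way \citep{GPT}. After restricting to a face of the semidefinite cone, the lift of $\K'$ is strictly feasible, so the dual optimum is attained with no gap. Thus for each $A$ there is $Q_A\succeq0$ such that, at every lifted feasible point $P$, the supremum minus the objective equals $\langle P,Q_A\rangle$. Taking a lift $P_S$ of $(K_S,\zeta^*)$ gives
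\[
f(A)-\Gamma_S(A)=\langle P_S,Q_A\rangle .
\]
Take conditional expectations given $\omega$. This keeps $Q$ positive semidefinite, keeps the mean of $f$, and does not increase its variance, which is at most $p(n')^2$ by Lemma~\ref{lem:freedman}.

Apply Lemma~\ref{lem:transfer} with $L=\lfloor G^{1/15}\rfloor$ and $D=256L^2$. By (\ref{eq:par}), $4Dz\le\sqrt M$. Lemma~\ref{lem:quiet} then gives $\xi L^3=O(L^7/\sqrt G)=O(G^{-1/30})$, which is small enough. The error term of Lemma~\ref{lem:transfer} is at most $1$, since $\log r$ and $\log n'$ are $O(G^{1/16})$. With (\ref{eq:gain}),
\[
\E f\ge2\delta uw-2-n'\sqrt p .
\]
By (iii), $\delta uw=\Omega(Gn'\sqrt p)$, and $n'\sqrt p\ge1$. Hence $\E f=\Omega(Gn'\sqrt p)$. Lemma~\ref{lem:freedman} gives $\Pr(f=0)\le e^{-\Omega(G)}$. \qed

\subsection{Deduction of Theorem~\ref{thm:lower}}

Choose the cluster size $s\ge s_0$ that maximizes $m(s)/s^2$. By maximality, the members of $\F$ of size at most $s/2$ cover at most $m(s)/4$ nodes. The other clusters of size at most $s$ cover at least $3s^2/(4c\tau)$ nodes. Let $V_h$ be one of largest weight among them. Then $V_h\in\F$ and $n_h>s/2$. Since $c$ is small and $s\le s^2/\tau$, we can greedily form $R$ and $J$ from the rest of them, each with between $s^2/(c_1\tau)$ and $2s^2/(c_1\tau)$ nodes.

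Take $w=s$, so that $w_j=s$ for all $j$. Condition (ii) is immediate. For (i), we have $c_1q|R|\ge\delta^2s^2\ge\delta s$, because $\delta s\ge\delta\tau\ge1$. Since $n'=O(s^2/\tau)$, both parts of (iii) hold with $G=\Omega(\sqrt\tau)$. Finally, $n\ge C\tau$ is large and $\tau\ge\log^{33}n$, so $G\ge C_1\log^{16}n$ and $G^{1/16}\ge\tau^{1/33}$. Proposition~\ref{prop:obs} applies. \qed

\section{Proof of Theorem~\ref{thm:mlupper}}

Call a pair of clusters $a<b$ {\em near} if $n_a\ge C\tau k(n_b)$, and {\em far} otherwise. A far pair has $\delta n_b\ge Cq\,m(n_a)$. Let $W'$ be $W$ with the blocks of far pairs set to zero, and let $M=\diag(n_{\langle i\rangle})$. We claim that with probability at least $1-n^{-3}$:
\begin{enumerate}
\item[1.] (\ref{eq:rows}) holds for all clusters;
\item[2.] $\|M^{-1/2}W'M^{-1/2}\|\le\eps\delta$;
\item[3.] each $j\in V_b$ has at most $\eps\delta n_b$ neighbors in the clusters $a<b$ that are far from $b$.
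\end{enumerate}
For 2, let $b'$ be the largest index among $b$ and its near partners. If $b$ has a near partner, then $n_b\ge C\tau k(n_{b'})$, and $b$ has at most $k(n_{b'})$ near partners. So the variances in a row of cluster $b$ sum to at most $p/n_b+\delta^2/C\le2\delta^2/C$. The entries are bounded by $1/n_1\le\delta/(C\log n)$, and Lemma~\ref{lem:bvh} applies. For 3, the expected number of such neighbors is at most $\delta n_b/C$, and $\delta n_b\ge C\log n$, so Chernoff's bound applies.

Let $K$ be feasible, let $K^*$ be the $0/1$ matrix of the true partition, and put $\Delta=K-K^*$. Since $0\le K_{ij}\le1$, the objective at $K$ minus that at $K^*$ equals $\langle W,\Delta\rangle-\frac\delta2\|\Delta\|_1$.

Let $\Pi$ project onto all cluster indicators, so that $M\Pi=K^*$. Then $Y=\Pi^\perp\Delta\Pi^\perp=\Pi^\perp K\Pi^\perp\succeq0$, and $\tr(MY)=\sum_{i\sim j}(1-K_{ij})\le\|\Delta\|_1$. By (\ref{eq:proj}) and 2,
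\[
\langle W',\Delta\rangle\le4\eps\delta\|\Delta\|_1 .
\]

Now take a far pair $a<b$ and nodes $i\in V_a$, $j\in V_b$. Averaging the triangle inequality over $l\in V_b$ gives $K_{ij}\le d_j+\bar K_{ib}$, where
\[
d_j=\frac1{n_b}\sum_{l\in V_b}(1-K_{jl}),\qquad\bar K_{ib}=\frac1{n_b}\sum_{l\in V_b}K_{il}.
\]
Therefore
\[
\sum_{i\in V_a,\,j\in V_b}(A_{ij}-q)K_{ij}\le\sum_{j\in V_b}d_j\sum_{i\in V_a}A_{ij}+\sum_{i\in V_a}\bar K_{ib}\sum_{j\in V_b}W_{ij}.
\]
Sum over the far pairs. By 3, the first terms add up to at most $\eps\delta\sum_{i\sim j}|\Delta_{ij}|$. By 1, the second terms add up to at most $\eps\delta\sum_{i\not\sim j}|\Delta_{ij}|$. Hence $\langle W-W',\Delta\rangle\le2\eps\delta\|\Delta\|_1$. As $6\eps<1/2$, $K^*$ is the unique optimum. \qed

\section{Proof of Theorem~\ref{thm:mllower}}

Let $a=k(s)\ge2$ and $a'=k(s')$. Then $\tau\ge s/a'\ge n_1/k\ge n^{3/4}$.

If $a'<4a$, then $s\le4c\tau k(s)$. By (\ref{eq:dyadic}), some cluster size $\tilde s$ has $\tilde s^2\le16c\,\tau m(\tilde s)$, and Theorem~\ref{thm:lower} applies with $s_0=n_1$.

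If $a'\ge4a$, apply Proposition~\ref{prop:obs} with
\[
h=1,\qquad R=V_2\cup\dots\cup V_a,\qquad J=V_{a+1}\cup\dots\cup V_{\lceil a'/2\rceil},\qquad w=s .
\]
The cluster $V_1$ has the largest weight, since $\gamma$ is nonincreasing. We have $|R|\ge\max\{n_1,m(s)/2\}$ and $\bar w\le s'$, which gives (i). Each cluster in $J$ contributes $1$ to $\sum_j1/w_j$. So this sum is at least $a'/4\ge s/(4c\tau)$, which gives (ii).

At least $a'/2$ clusters have size at least $\bar w$, so $\bar w\le2n/a'$. Using $n_1/a'\le\tau\le n_1$,
\[
\frac{\tau n_1|R|^{3/2}}{n'\bar w^2}\ge\frac{n_1^{7/2}}{4n^3}\ge\frac{n^{1/16}}4,\qquad
\frac{n_1w}{n'\sqrt\tau}\ge\frac{n_1^{3/2}}n\ge n^{5/16}.
\]
So (iii) holds with $G=n^{1/16}/4$. Since $n\ge C\tau$ is large, $G\ge C_1\log^{16}n$ and $G^{1/16}\ge n^{1/300}$. \qed

\section{Proof of Theorem~\ref{thm:rounds}}

Write $s_l=g^{2l+2}\tau$ for the size of a cluster of {\em level} $l$. For large $g$ we have $k(s_l)\le2g^{2l+1}$ and $n\le\tau^{1.06}$. Part (c) follows from Theorem~\ref{thm:upper}.

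For (a) we use Theorem~1 of \citet{ACX}. On $n'$ nodes, and for any $\kappa\ge1$, it defines
\[
\ell_\flat=b_4\kappa\sqrt{p(1-q)n'}/\delta,\qquad \ell_\sharp=(b_3/b_4)\,\ell_\flat\log^2n',
\]
with absolute constants $b_3,b_4$. It states that if no cluster size lies in $(\ell_\flat,\ell_\sharp)$, then their program recovers the clusters of size at least $\ell_\sharp$ with probability at least $1-(n')^{-3}$. On the subgraph formed by levels $1,\dots,l$ we have $\sqrt{pn'}/\delta\le2s_l/\sqrt g$. So some $\kappa\ge1$ gives $\ell_\sharp=s_l$, and then $\ell_\flat\ge s_l/g^2$. A union bound over $l$ proves (a).

For (b), consider a round that starts with all clusters of levels $l$ and $l+1$ present, and a family $\F$ containing a cluster $V_h$ of level $l$. Let $R$ be the rest of level $l$, let $J$ be level $l+1$, and let $w=s_l$. Then $\bar w=g^2s_l$, $|R|\ge(g^3-1)s_l$ and $\tau\sum_j1/w_j=gs_l$. So (i) and (ii) of Proposition~\ref{prop:obs} hold. The numbers $n_h,|R|,w,\bar w,n'$ all lie in $[\tau,\tau^{1.06}]$, so (iii) holds with $G=\tau^{1/4}$, and $G^{1/16}\ge n^{1/70}$. Hence, for a fixed sequence of earlier outputs, the relaxation chosen for this round accepts $\F$ with unconditional probability at most $\exp(-c_2\tau^{1/4})$.

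There are at most $(k+1)^k$ choices for the earlier outputs together with $\F$, and $k\le2g^{2t+1}$. So with probability tending to $1$ no such round occurs. Then, for each $l<t$, the first output from level $l+1$ comes strictly before the first output from level $l$. This takes at least $t$ rounds. \qed

\section{Technical Lemmas}

\subsection{Small factorizations and quiet plantings}

Let $C_2\ge1$ be the absolute constant of Lemma~\ref{lem:smooth}.

\begin{lem}\label{lem:transfer}
Let $L\ge1$ be an integer and $D=256L^2$. Let $S$ take finitely many values, and let $\nu_S$ be $(D,\xi)$-quiet with $\xi\le1/(2C_2L^3)$. Let $f$ and $\Gamma_S$ be real functions on $\mathcal X$, with $\Gamma_S$ of degree at most $1$. Suppose that for some $B>0$,
\[
f(\omega)-\Gamma_S(\omega)=\langle P_S,Q(\omega)\rangle\le B\qquad\mbox{for all }S,\omega,
\]
where $P_S,Q(\omega)\succeq0$ are $r\times r$ matrices. Then
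\[
\mu f+\sqrt{\Var f}+2C_2L^3r^3Be^{-L/2}\ \ge\ \tfrac12\,\E_S(\mu\Gamma_S+\nu_S\Gamma_S).
\]
\end{lem}

\begin{proof}
We first rescale, in the spirit of \citet{BDP}. Restrict all matrices to the span of the ranges of the $P_S$. Let $\bar P$ maximize the determinant on their convex hull. Optimality gives $\tr(\bar P^{-1}P_S)\le r$, and convexity gives $\tr(\bar PQ)\le B$. Replace $P_S$ by $B\bar P^{-1/2}P_S\bar P^{-1/2}$ and $Q$ by $\bar P^{1/2}Q\bar P^{1/2}/B$. Now $\tr P_S\le rB$ and $0\preceq Q\preceq I$.

Take $F$ from Lemma~\ref{lem:smooth}. Apply $T_{1/2}$ to the identity, truncate to degree $D$, and integrate against $\nu_S$:
\[
\nu_S(T_{1/2}f)^{\le D}-\tfrac12(\mu\Gamma_S+\nu_S\Gamma_S)=\langle P_S,\nu_SF\rangle+\big\langle P_S,\nu_S(T_{1/2}Q-F)^{\le D}\big\rangle .
\]
The first term on the right is nonnegative. By quietness, applied to each entry, the second has expected absolute value at most
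\[
rB\sum_{d=0}^D\xi^d(C_2L^3)^{d+1}r^2e^{-L/2}\le2C_2L^3r^3Be^{-L/2}.
\]
Quietness also gives $\E_S\nu_S(T_{1/2}f)^{\le D}\le\mu f+\sum_{d\ge1}\xi^d\sqrt{\Var f}\le\mu f+\sqrt{\Var f}$.
\end{proof}

\begin{lem}\label{lem:smooth}
Let $Q$ be a function on $\mathcal X$ whose values are symmetric $r\times r$ matrices with $0\preceq Q\preceq I$. Let $L\ge1$ be an integer and $D=256L^2$. There is a function $F$ of degree at most $D$, positive semidefinite at every point, such that
\[
\|(T_{1/2}Q-F)^{=d}\|_2\le(C_2L^3)^{d+1}r^2e^{-L/2}\qquad\mbox{for }0\le d\le D .
\]
\end{lem}

\begin{proof}
Put $\sigma=1/(4L)$ and $a=\mu(\tr Q)$. Suppose that $a>re^{-L}$. We will find $\rho\ge(1-\sigma)^2$ and a decomposition
\begin{equation}\label{eq:step}
T_\rho Q=F'+Q'+\mathcal E .
\end{equation}
Here $F'\succeq0$ has degree at most $D$, the remainder satisfies $0\preceq Q'\preceq I$ and $\mu(\tr Q')\le a/3$, and the error $\mathcal E$ satisfies (\ref{eq:err}) below.

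{\bf Step 1: a square root with small average degree.} For $H\subseteq J$ put
\[
Q_H=\Av_{J\setminus H}Q,\qquad B^H=Q_H^{1/2},\qquad \Ent(H)=\mu(\tr Q_H\log Q_H).
\]
By Jensen's inequality, $-aL\le a\log(a/r)\le\Ent(H)\le0$. For scalars, $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$. Expanding in the two eigenbases gives
\[
|X^{1/2}-Y^{1/2}|^2\le\tr(X\log X-X\log Y-X+Y)
\]
for matrices $X,Y\succeq0$ with $\ker Y\subseteq\ker X$. Apply this to $X=Q_H$ and $Y=Q_{H\setminus j}=\Av_jQ_H$, where $j\in H$. Since $B^{H\setminus j}$ does not depend on coordinate $j$,
\[
\|\partial_jB^H\|_2^2\le\|B^H-B^{H\setminus j}\|_2^2\le\Ent(H)-\Ent(H\setminus j).
\]
Let $\varphi(\rho_0)=\E\Ent(H)$ for a random $H$ of rate $\rho_0$. Then
\[
\rho_0\varphi'(\rho_0)=\E\sum_{j\in H}\big(\Ent(H)-\Ent(H\setminus j)\big).
\]
By the mean value theorem, some $\rho_0\in[1-\sigma,1]$ has $\varphi'(\rho_0)\le aL/\sigma$. For this rate,
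\begin{equation}\label{eq:avdeg}
\E_H\sum_\alpha|\alpha|\,\|B^H_\alpha\|_2^2\le aL/\sigma,\qquad\mbox{while }\sum_\alpha\|B^H_\alpha\|_2^2=a\le r\mbox{ for every }H .
\end{equation}

{\bf Step 2: splitting off the high degrees.} Let $Z$ be an independent random set of rate $\sigma$, and let $\rho=\rho_0(1-\sigma)$. Then $T_\rho Q=\E_{H,Z}\Av_Z[(B^H)^2]$. Write $B^H=B_\flat+B_\sharp$, where $B_\flat$ collects the components with $|\alpha\cap Z|\le3L$. If $\alpha\cap Z\ne\alpha'\cap Z$, then $\Av_Z[B^H_\alpha B^H_{\alpha'}]=0$. Hence
\[
\Av_Z[B_\flat^2]+\Av_Z[B_\sharp^2]=\Av_Z[(B^H)^2]\preceq I,
\]
and both summands are positive semidefinite. Put $Q'=\E_{H,Z}\Av_Z[B_\sharp^2]$. Since $\Pr(|\alpha\cap Z|>3L)\le\sigma|\alpha|/(3L)$, (\ref{eq:avdeg}) gives $\mu(\tr Q')\le a/3$.

{\bf Step 3: truncating the rest.} View the $i$-th column of $B_\flat$ as a function $v_i$ of the coordinates outside $Z$, with values in $L^2(\prod_{j\in Z}\mathcal X_j;\mathbb R^r)$. Then $\Av_Z[B_\flat^2]$ is the Gram matrix of $v_1,\dots,v_r$, and $|v_i|\le1$ everywhere. Let $F'$ be the average over $H,Z$ of the Gram matrix of the truncations $v_i^{\le D/2}$. It is positive semidefinite and has degree at most $D$. This defines $\mathcal E$ in (\ref{eq:step}).

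Let $l>D/2$. Only components with $|\alpha|\ge l$ and $|\alpha\cap Z|\le3L$ contribute to $v_i^{=l}$, and $3L\le\sigma l/2$. By Chernoff's bound and (\ref{eq:avdeg}),
\[
\E_{H,Z}\|v_i^{=l}\|_2\le\sqrt r\,e^{-\sigma l/16}\le\sqrt r\,e^{-L}e^{-l/(128L)} .
\]
An entry of $\mathcal E$ is the average of the sum of $\langle v_i^{=l},v_{i'}^{=l'}\rangle$ over all $l,l'$ with $\max\{l,l'\}>D/2$. At most $3l$ of these pairs have maximum $l$. Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:err}
\|\mathcal E^{=d}\|_2\le r^{3/2}e^{-L}\sum_{l\ge1}3l(9l)^de^{-l/(128L)}\le3r^{3/2}e^{-L}\,9^d(d+1)!\,(256L)^{d+2},
\end{equation}
where we used $l^{d+1}\le(d+1)!\,(256L)^{d+1}e^{l/(256L)}$.

{\bf Step 4: iterating.} Apply (\ref{eq:step}) again to $Q'$, and continue until the remainder has mean trace at most $re^{-L}$. This takes at most $L$ steps. The final remainder lies between $0$ and $I$, so its norm $\|\cdot\|_2$ is at most $\sqrt r\,e^{-L/2}$. The product of the rates is at least $(1-\sigma)^{2L}\ge1/2$, and one more noise operator makes it exactly $1/2$.

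Let $F$ be the sum of the terms $F'$, each with the later noise operators applied to it. Noise preserves positivity and increases neither the degree nor the norm of any level. For $d\le D$ we have $(d+1)!\le(257L^2)^d$, so the errors (\ref{eq:err}) and the final remainder add up to at most the stated bound.
\end{proof}

The next lemma is an elementary relative of the global hypercontractivity of \citet{KLLM}.

\begin{lem}\label{lem:product}
Let $v,g$ be functions on a product space with values in the same Euclidean space. Suppose that $|v|\le1$ everywhere and $g=g^{=l}$ with $l\ge1$. Let $f=v^{=l'}$ with $l'\le l$. Then the pointwise inner product satisfies $\|\langle f,g\rangle^{=d}\|_2\le(9l)^d\|g\|_2$ for all $d\ge0$.
\end{lem}

\begin{proof}
Fix $\alpha$ with $|\alpha|=d$. Expand $f=\sum_{\beta\subseteq\alpha}\Av_{\alpha\setminus\beta}\partial_\beta f$, and $g$ likewise. The operator $\partial_\alpha$ kills each product that is independent of some coordinate in $\alpha$. So $\langle f,g\rangle_\alpha$ is $\partial_\alpha$ applied to the sum of
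\[
h_{\iota,\beta,\beta'}=\Av_{J\setminus\alpha}\big\langle\Av_{\beta'}\partial_{\iota\cup\beta}f,\ \Av_\beta\partial_{\iota\cup\beta'}g\big\rangle
\]
over the $3^d$ partitions of $\alpha$ into $\iota,\beta,\beta'$. Cauchy--Schwarz bounds $h_{\iota,\beta,\beta'}^2$ by a function of $\omega_{\iota\cup\beta}$ times a function of $\omega_{\iota\cup\beta'}$. These are independent given $\omega_\iota$, so by Jensen's inequality
\[
\|h_{\iota,\beta,\beta'}\|_2^2\le\mu\Big[\Av_{J\setminus\iota}|\partial_{\iota\cup\beta}f|^2\cdot\Av_{J\setminus\iota}|\partial_{\iota\cup\beta'}g|^2\Big].
\]
With $\omega_\iota$ fixed, $\partial_\iota f$ is the part of degree $l'-|\iota|$ of $\partial_\iota v$, and $|\partial_\iota v|\le2^d$. A set of size at most $l$ has at most $(l+1)^d$ subsets of size at most $d$. Hence, at every point,
\[
\sum_{\beta:\ |\beta|\le d,\ \beta\cap\iota=\emptyset}\Av_{J\setminus\iota}|\partial_{\iota\cup\beta}f|^2\le(l+1)^d4^d .
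\]
Similarly, the sum of $\|\partial_{\iota\cup\beta'}g\|_2^2$ over disjoint $\iota,\beta'$ of total size at most $d$ is at most $(2l+1)^d\|g\|_2^2$. Altogether,
\[
\|\langle f,g\rangle^{=d}\|_2^2\le3^d\sum_{\iota,\beta,\beta'}\|h_{\iota,\beta,\beta'}\|_2^2\le\big(12(l+1)(2l+1)\big)^d\|g\|_2^2\le(9l)^{2d}\|g\|_2^2 .\qedhere
\]
\end{proof}

\subsection{Standard concentration bounds}

\begin{lem}[{\citealp[Corollary 3.12 and Remark 3.13]{BvH}}]\label{lem:bvh}
Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded in absolute value by $\sigma_*$. Suppose that the variances in each row sum to at most $\sigma^2$. Then $\|X\|=O(\sigma+\sigma_*\sqrt{\log n})$ with probability at least $1-n^{-9}$.
\end{lem}

\begin{lem}\label{lem:freedman}
Let $f$ be a function of independent Bernoulli variables whose means sum to at most $v$. Suppose that changing one variable changes $f$ by at most $1$. Then $\Var f\le v$, and $\Pr(f\le\E f-x)\le\exp(-x^2/(2v+x))$ for all $x>0$.
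\end{lem}

\begin{proof}
The increments of the Doob martingale are bounded by $1$, and their conditional variances sum to at most $v$. Apply the inequality of \citet{Fr}.
\end{proof}

\end{document}
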